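Claude

*Autonomous unpublished manuscript*

POLYHEDRIC APPROXIMATION OF CONVEX FUNCTIONS
AND CONVEX SETS IN SEPARABLE $\mathscr L^p$ SPACES, $1<p<\infty$

ABSTRACT. An infinite-dimensional reflexive Banach space contains no bounded polyhedral convex body. It may nevertheless contain many bodies that are polyhedric in the sense of Haraux. In a separable space $\mathscr L^p$, $1<p<\infty$, and so in a separable Hilbert space, every nonempty bounded closed convex set is shown to be a Hausdorff limit of such bodies. Every continuous convex function on these spaces is a limit, uniformly on bounded sets, of convex functions whose second-order epi-derivatives exist at every point, relative to every subgradient, and take only the values $0$ and $\infty$.

Polyhedric sets were introduced by Mignot [12] and Haraux [9] in order to differentiate the projection on a convex set. Do [6, Example 2.10] showed that they have no curvature: in a reflexive space, the second-order epi-derivatives of their indicator and support functions exist and are indicators of cones, exactly as for a polyhedron in $\mathbf R^n$. The usual examples are polyhedra and sets defined by order bounds; see [2, 14].

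In $\mathbf R^n$, polyhedra have a second basic property, which is that they approximate every bounded convex set. We ask whether polyhedric sets have it too. For the Hilbert ball the question reads: can a set without curvature lie within $\varepsilon$ of it?

Polyhedra cannot do this. By a theorem of Lindenstrauss [11], no infinite-dimensional reflexive space has a polyhedral norm. Accordingly, the polyhedral approximation theorems of Deville, Fonf and Hájek [5] and their successors [1] apply to no such space; see also [4] for recent work on polyhedral spaces. The approximations known in reflexive spaces are by smooth or strictly convex bodies [3, 8]. We know of no earlier example of a bounded polyhedric set with interior points in an infinite-dimensional reflexive space.

We shall prove that the answer is yes in every space isomorphic to a separable $\mathscr L^p$, $1<p<\infty$ (Theorem 4.3 and Corollary 4.4). The approximating functions are drawn from one class which is stable under sums and maxima. Hence finite intersections of the approximating sets remain polyhedric, although polyhedricity is not preserved by intersection in general [14].

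The construction takes a supremum of affine functions and makes it locally finite by adding small terms comparable to distances from finite-dimensional subspaces. The main task is to make these terms polyhedric simultaneously. They are built from piecewise linear integrands whose breakpoints move with the point. We place all but finitely many breakpoints on dyadic grids, so that along a short segment no two of them cross.

For other separable reflexive spaces we obtain only a partial result (§5).

Throughout, $E$ is a real reflexive Banach space with closed unit ball $B$. Affine functions and linear mappings are continuous. A *body* is a bounded closed convex set with nonempty interior.

## 1. Polyhedric sets and functions

For a closed convex set $C$ and $u\in C$, let
$$R_C(u)=\{\eta:\ u+\lambda\eta\in C\text{ for some }\lambda>0\}.$$
Its closure is the tangent cone $T_C(u)$, and its polar is the normal cone $N_C(u)$.

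**Definition 1.1.** (a) $C$ is *polyhedric at* $u$ if
$$T_C(u)\cap z^\perp=\operatorname{cl}\,(R_C(u)\cap z^\perp),\qquad\forall z\in N_C(u).$$

(b) $C$ is *fully polyhedric at* $u$ if, for every linear mapping $A$ of finite rank, each $\eta\in T_C(u)$ is a limit of vectors $\eta'\in R_C(u)$ with $A\eta'=A\eta$.

(c) A continuous convex function $g:E\to\mathbf R$ is *fully polyhedric at* $x$ if, for every linear mapping $A$ of finite rank, each $\xi\in E$ is a limit of vectors $\xi'$ such that
$$A\xi'=A\xi,\qquad g(x+t\xi')\le g(x)+tg'(x;\xi)\quad\text{for all small }t>0. \tag{1.1}$$

When no point is named, the property is required at every point.

Taking $A=z$ shows that (b) implies (a). Property (b) is modeled on the $n$-polyhedricity of Wachsmuth [14]. All three properties are invariant under linear isomorphisms.

For $z\in\partial g(x)$, put
$$\Delta_t(\xi)=\frac2{t^2}\{g(x+t\xi)-g(x)-t\langle z,\xi\rangle\},\qquad t>0.$$
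Following [6], $g$ is *twice epi-differentiable at $x$ relative to $z$* if there is a function $g''_{x,z}$ such that, for all $t_n\downarrow0$ and all $\xi$,
$$\liminf\Delta_{t_n}(\xi_n)\ge g''_{x,z}(\xi)\quad\text{whenever }\xi_n\to\xi\text{ weakly}, \tag{1.2}$$
$$\limsup\Delta_{t_n}(\xi_n)\le g''_{x,z}(\xi)\quad\text{for some }\xi_n\to\xi\text{ in norm}. \tag{1.3}$$
We write $\delta_K$ for the indicator of a set $K$. Part (a) below is the analogue for functions of [6, Example 2.10].

**Proposition 1.2.** (a) *If $g$ is fully polyhedric at $x$, then it is twice epi-differentiable at $x$ relative to every $z\in\partial g(x)$, and*
$$g''_{x,z}=\delta_K,\qquad K=\{\xi:\ g'(x;\xi)=\langle z,\xi\rangle\}. \tag{1.4}$$

(b) *If $g$ is fully polyhedric, so is every nonempty set $\{g\le\alpha\}$.*

(c) *If $D$ is a fully polyhedric body with $0\in\operatorname{int}D$, its gauge $\gamma$ is fully polyhedric.*

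*Proof.* (a) If $\xi\notin K$, some $z'\in\partial g(x)$ satisfies $\langle z'-z,\xi\rangle>0$. For $\xi_n\to\xi$ weakly, one then has
$$\Delta_{t_n}(\xi_n)\ge\frac2{t_n}\langle z'-z,\xi_n\rangle\to\infty .$$
If $\xi\in K$, then (1.2) holds because $\Delta_t\ge0$. By (1.1) with $A=z$, there are vectors $\xi^j\to\xi$ with $\Delta_t(\xi^j)=0$ for $t$ small, depending on $j$. Letting $j=j(n)$ increase slowly gives (1.3).

(b) A point with $g(x)<\alpha$ is interior. If $g(x)=\alpha$, every tangent vector $\xi$ satisfies $g'(x;\xi)\le0$, and (1.1) gives $g(x+t\xi')\le\alpha$.

(c) At $x=0$ take $\xi'=\xi$. Otherwise assume $\gamma(x)=1$, and put $a=\gamma'(x;\xi)$ and $\eta=\xi-ax$. For $\theta>0$ one has $\gamma'(x;\eta-\theta x)=-\theta$, so $\eta\in T_D(x)$. Choose $\eta'\in R_D(x)$ near $\eta$ with $A\eta'=A\eta$, and put $\xi'=\eta'+ax$. For small $t$,
$$\gamma(x+t\xi')=(1+ta)\,\gamma\Big(x+\frac t{1+ta}\eta'\Big)\le1+ta.\qquad\square$$

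The next proposition shows that the closure in Definition 1.1(a) cannot be avoided for bodies.

**Proposition 1.3.** *Let $C$ be a body in an infinite-dimensional $E$.*

(a) *$R_C(u)$ fails to be closed for some $u\in C$.*

(b) *If $C$ is polyhedric, then $N_C(u)$ spans a dense subspace of $E^*$ for some $u\in C$.*

*Proof.* (a) Assume that $0\in\operatorname{int}C$ and that all the cones $R_C(u)$ are closed. The same then holds for each two-dimensional central section of $C\cap(-C)$. Near each boundary point, such a section is bounded by two segments, so it is a polygon. By Klee [10], a finite-dimensional body whose plane sections through an interior point are polygons is a polytope. Hence $C\cap(-C)$ is the ball of a polyhedral norm. No infinite-dimensional dual space is polyhedral [11], a contradiction.

(b) A body in a reflexive space has an exposed point $u$; see [13]. If $z$ exposes $u$, then $R_C(u)\cap z^\perp=\{0\}$. Therefore $N_C(u)^\perp\subset T_C(u)\cap z^\perp=\{0\}$. $\square$

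## 2. Integral functionals with moving breakpoints

In §§2–4, $S$ is a probability space with measure $ds$, and $E=\mathscr L^p(S)$ with $1<p<\infty$ and $1/p+1/q=1$. By a change of density, every $\mathscr L^p$ space over a $\sigma$-finite measure is isometric to one of this kind. This includes $\ell^p$.

For $\sigma\in\mathbf R$ and $\mu>0$, let
$$\varphi(\sigma,\mu)=\sum_{k\ge0}2^{k(p-1)}(|\sigma|-2^k\mu)^+ .$$
This function is jointly convex. With $\kappa=(1-2^{1-p})^{-1}$, one has
$$\Big(\frac{|\sigma|}{4\mu}\Big)^p-1\ \le\ \frac{\varphi(\sigma,\mu)}\mu\ \le\ \kappa\Big(\frac{|\sigma|}\mu\Big)^p . \tag{2.1}$$
For the upper bound, sum the geometric series over $2^k<|\sigma|/\mu$. The lower bound is trivial if $|\sigma|<2\mu$. Otherwise keep only the term with $2^{k+1}\le|\sigma|/\mu<2^{k+2}$.

**Definition 2.1.** Let $F=E\times\mathbf R^d$ ($d\ge0$), with points $w=(x,\alpha)$. A *hinge functional* is a function
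$$G(w)=\ell(w)+\sum_{j=1}^m\int_Sc_j(s)\,|x(s)-\lambda_j(w)|\,ds+c\int_S\varphi(x(s),\mu(w))\,ds,$$
defined where $\mu(w)>0$. Here $\ell,\lambda_j,\mu$ are affine functions on $F$, $0\le c_j\in\mathscr L^\infty$, and $c\ge0$.

A hinge functional is convex. By (2.1) it is locally bounded, hence locally Lipschitzian.

The proof of the next theorem uses truncation, as in [9, 12], followed by a finite-dimensional correction, as in the treatment of linear constraints in [14]. The additional point is the control of the moving breakpoints.

**Theorem 2.2.** *Let $G_1,\dots,G_I$ be hinge functionals defined at $w=(x,\alpha)$. Let $\omega=(\xi,\rho)\in F$, and let $A$ be a linear mapping of finite rank on $E$. For small $t>0$ there are $h_t\in E$, with $h_t\to0$ as $t\downarrow0$ and $Ah_t=0$, such that $\omega_t=(\xi+h_t,\rho)$ satisfies*
$$G_i(w+\tau\omega_t)=G_i(w)+\tau G_i'(w;\omega),\qquad0\le\tau\le t,\quad i=1,\dots,I. \tag{2.2}$$

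*Proof.* Fix representatives of $x$ and $\xi$. Enlarge $A$ so that adding $(h,0)$ with $Ah=0$ changes none of the affine functions $\ell,\lambda_j,\mu$ occurring in the $G_i$. With the data of $G_i$, put
$$\psi_i(s,\tau,\sigma)=\sum_jc_j(s)|\sigma-\lambda_j(w+\tau\omega)|+c\,\varphi(\sigma,\mu(w+\tau\omega)).$$
If $Ah=0$, then
$$G_i(w+\tau(\xi+h,\rho))=\ell(w+\tau\omega)+\int_S\psi_i\big(s,\tau,x(s)+\tau(\xi(s)+h(s))\big)\,ds. \tag{2.3}$$

*Step 1. The breakpoints do not cross.* Let $\mathscr B$ be the set of all the affine functions
$$\tau\mapsto\lambda_j(w+\tau\omega),\qquad\tau\mapsto\pm2^k\mu(w+\tau\omega)\quad(k\ge0)$$
arising from $G_1,\dots,G_I$. Choose $t_0>0$ so that
$$\tfrac12\mu(w)\le\mu(w+\tau\omega)\le2\mu(w),\qquad0\le\tau\le t_0,$$
for each $\mu$. Only finitely many graphs of members of $\mathscr B$ then meet a given bounded part of the strip $[0,t_0]\times\mathbf R$.

An equation $\lambda_j=\pm2^k\mu$ can hold in the strip for only finitely many $k$. An equation $2^k\mu=2^{k'}\mu'$ depends only on $k-k'$, and can hold for only finitely many values of $k-k'$. So the times at which two distinct members of $\mathscr B$ agree form a finite set. Decrease $t_0$ so that none of these times lies in $(0,t_0]$.

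The members of $\mathscr B$ are now linearly ordered on $(0,t_0]$. Consecutive members $b_-<b_+$ divide the strip into closed convex cells
$$D=\{(\tau,\sigma):\ 0\le\tau\le t_0,\ b_-(\tau)\le\sigma\le b_+(\tau)\}.$$
On a cell, no function $\sigma-b(\tau)$ with $b\in\mathscr B$ changes sign. Hence each $\psi_i(s,\cdot,\cdot)$ is affine on every cell, and in particular along the graph of every $b\in\mathscr B$.

*Step 2. Admissible perturbations.* Let $S_0$ be the set of $s$ for which $\tau\mapsto x(s)+\tau\xi(s)$ belongs to $\mathscr B$, and let $S_1=S\setminus S_0$. For $s\in S_1$ and small $\tau>0$, this line lies strictly between two consecutive members $b^s_-$ and $b^s_+$. Call their cell $D_s$. There are countably many cells, and $D_s$ depends measurably on $s$.

Fix one of the functions $\mu$, and let $k\ge0$ be least with $2^k\mu(w)>|x(s)|$. Then $D_s$ lies between the graphs of $\pm2^k\mu(w+\tau\omega)$. Thus $|\sigma|\le c'(1+|x(s)|)$ on $D_s$, with $c'$ independent of $s$. Let $z_i(s)$ be the coefficient of $\sigma$ in $\psi_i(s,\cdot,\cdot)$ on $D_s$. The bound on $D_s$ gives
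$$|(b^s_\pm)'|\le c''(1+|x(s)|),\qquad|z_i(s)|\le c''(1+|x(s)|)^{p-1}. \tag{2.4}$$
Put $z_i=0$ on $S_0$. Then $z_i\in\mathscr L^q$, and we enlarge $A$ once more to include $z_1,\dots,z_I$.

For $0<t\le t_0$, call $h\in E$ *$t$-admissible* if $h=0$ on $S_0$ and
$$\big(t,\ x(s)+t(\xi(s)+h(s))\big)\in D_s\qquad\text{for a.e. }s\in S_1. \tag{2.5}$$
The cell $D_s$ is convex and contains $(0,x(s))$. Therefore, for such $h$, for a.e. $s\in S$ and $0\le\tau\le t$,
$$\psi_i\big(s,\tau,x(s)+\tau(\xi(s)+h(s))\big)=\psi_i(s,0,x(s))+\tau\big(d_i(s)+z_i(s)h(s)\big).$$
Here $d_i(s)$ is the right derivative at $0$ of the convex function $\tau\mapsto\psi_i(s,\tau,x(s)+\tau\xi(s))$. By monotone convergence, $G_i'(w;\omega)=\ell'(w;\omega)+\int d_i$. In view of (2.3), it remains to find $t$-admissible functions $h_t\to0$ with $Ah_t=0$.

*Step 3. Truncation and correction.* Let $u_t=0$ on $S_0$. For $s\in S_1$, let $u_t(s)$ be the value of $h(s)$ of least modulus that satisfies (2.5). For each $s$, one has $u_t(s)=0$ when $t$ is small. Since $b^s_-(0)\le x(s)\le b^s_+(0)$,
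$$|u_t(s)|\le|\xi(s)|+|(b^s_-)'|+|(b^s_+)'| .$$
By (2.4) and dominated convergence, $u_t\to0$ in $\mathscr L^p$.

For $n\ge1/t_0$, let $S^n$ be the set of $s\in S_1$ such that
$$\big(\tau,\ x(s)+\tau(\xi(s)+\theta)\big)\in D_s\qquad\text{whenever }0\le\tau\le\tfrac1n,\ |\theta|\le\tfrac1n .$$
These sets increase to $S_1$, because the line enters $D_s$ strictly between its two sides. Hence $Y=\bigcup_n\mathscr L^\infty(S^n)$ is a dense subspace of $\mathscr L^p(S_1)$. As $A$ has finite rank, $A(Y)=A(\mathscr L^p(S_1))$.

Choose a linear right inverse $M:A(Y)\to Y$ of $A$. Its range lies in $\mathscr L^\infty(S^n)$ for a single $n$. Put
$$h_t=u_t-MAu_t .$$
Then $Ah_t=0$, $\|MAu_t\|_\infty\to0$, and $h_t\to0$. For $t\le1/n$ the function $u_t$ vanishes on $S^n$, while $h_t=u_t$ off $S^n$. So $h_t$ is $t$-admissible as soon as $t\le1/n$ and $\|MAu_t\|_\infty\le1/n$. $\square$

**Corollary 2.3.** *Every space $\mathscr L^p$ over a $\sigma$-finite measure, $1<p<\infty$, has an equivalent norm whose unit ball is fully polyhedric. So does every Hilbert space. Separability is not needed.*

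*Proof.* By Theorem 2.2 with $d=0$, the function $G(x)=\int\varphi(x(s),1)\,ds$ is fully polyhedric. The set $\{G\le1\}$ is a symmetric body by (2.1), and Proposition 1.2(b) applies. Every infinite-dimensional Hilbert space is isometric to $\mathscr L^2$ of a product of two-point probability spaces, and the finite-dimensional case is trivial. $\square$

For this particular $G$, formula (1.4) also follows from [6, Theorem 5.5].

## 3. A cone of polyhedric functions

Let $Q$ be the conditional expectation with respect to a finite partition of $S$ into sets of positive measure, and let $\nu\ge1$ be an integer. For $x\in E$ and $\mu>0$, put
$$\Psi(x,\mu)=\int_S\Big[\sum_{0\le k<\nu}2^{k(p-1)}(|x-Qx|-2^k\mu)^++\sum_{k\ge\nu}2^{k(p-1)}(|x|-2^k\mu)^+\Big]ds-\mu .$$
Only the first $\nu$ pairs of breakpoints are centered at $Qx$, so that the others stay on a dyadic grid.

The function $\Psi$ is a hinge functional on $E\times\mathbf R$. Indeed, the second sum is $2^{\nu(p-1)}\varphi(x,2^\nu\mu)$. For the first sum, the value of $Qx$ on each set of the partition is a linear function of $x$, and
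$$(|a|-b)^+=\tfrac12|a-b|+\tfrac12|a+b|-b\qquad(b\ge0).$$

Define
$$r(x)=2^{1-\nu}(1+\|Qx\|_\infty),\qquad H(x)=\min\{\mu\ge r(x):\ \Psi(x,\mu)\le0\}. \tag{3.1}$$
Note that $r$ is a maximum of finitely many affine functions.

**Lemma 3.1.** *$H$ is an even continuous convex function, and*
$$\tfrac1{16}\|x-Qx\|\le H(x)\le2\kappa\|x-Qx\|+r(x). \tag{3.2}$$

*Proof.* Put $y=x-Qx$. If $\mu\ge r(x)$ and $k\ge\nu$, then $|Qx|\le2^{k-1}\mu$. Hence
$$(\tfrac12|y|-2^k\mu)^+\le(|x|-2^k\mu)^+\le(2|y|-2^k\mu)^+ .$$
The integrand of $\Psi$ thus lies between $\varphi(y/2,\mu)$ and $\varphi(2y,\mu)$. By (2.1),
$$\Big(\frac{\|y\|}{8\mu}\Big)^p-2\le\frac{\Psi(x,\mu)}\mu\le\kappa\Big(\frac{2\|y\|}\mu\Big)^p-1 .$$
This shows that the minimum in (3.1) exists and satisfies (3.2).

Since $\Psi$ decreases in $\mu$, the epigraph of $H$ is the convex set $\{\mu\ge r(x),\ \Psi(x,\mu)\le0\}$. Continuity follows from (3.2), and evenness is clear. $\square$

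**Definition 3.2.** $\mathscr P$ is the class of convex functions $g:E\to\mathbf R$ which, in a neighborhood of each point, are the maximum of finitely many functions
$$\ell+a_1H_1+\dots+a_IH_I. \tag{3.3}$$
Here $\ell$ is affine, $a_i\ge0$, and each $H_i$ has the form (3.1) for some $Q_i$ and $\nu_i$.

The class $\mathscr P$ contains the affine functions. It is stable under sums, nonnegative multiples, the substitution $x\mapsto-x$, and suprema that are locally maxima of finitely many terms.

**Theorem 3.3.** *Every $g\in\mathscr P$ is fully polyhedric. In particular, $g$ is twice epi-differentiable at every $x$ relative to every $z\in\partial g(x)$, and (1.4) holds.*

*Proof.* Fix $x$, $\xi$ and $A$. Near $x$, write $g=\max_jg_j$ with $g_j$ of the form (3.3), using one list $H_1,\dots,H_I$ for all $j$. Enlarge $A$ to include the $Q_i$ and the linear parts of the functions $\ell$. Put
$$\alpha_i=H_i(x),\qquad\rho_i=H_i'(x;\xi).$$
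Apply Theorem 2.2 on $E\times\mathbf R^I$ to the functionals $(y,\beta)\mapsto\Psi_i(y,\beta_i)$, at $(x,\alpha)$ and in the direction $(\xi,\rho)$. Let $\xi'=\xi+h_t$.

The points
$$(x+\tau\xi,\ H_i(x+\tau\xi))=(x+\tau\xi,\ \alpha_i+\tau\rho_i+o(\tau))$$
satisfy both constraints in (3.1). Since $\Psi_i$ is locally Lipschitzian and $Q_i\xi'=Q_i\xi$, this and (2.2) give
$$\Psi_i(x+\tau\xi',\alpha_i+\tau\rho_i)\le o(\tau),\qquad r_i(x+\tau\xi')-\alpha_i-\tau\rho_i\le o(\tau).$$
Both left sides are affine in $\tau$ for small $\tau\ge0$. They are therefore nonpositive for small $\tau$, which means that
$$H_i(x+\tau\xi')\le H_i(x)+\tau H_i'(x;\xi).$$
The vector $\xi'$ is the same for all $i$. Hence, for small $\tau>0$,
$$g(x+\tau\xi')\le\max_j\{g_j(x)+\tau g_j'(x;\xi)\}=g(x)+\tau g'(x;\xi).$$
This is (1.1). The last assertion is Proposition 1.2(a). $\square$

**Corollary 3.4.** *If $g_1,g_2\in\mathscr P$ and $z_i\in\partial g_i(x)$, then*
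$$(g_1+g_2)''_{x,z_1+z_2}=(g_1)''_{x,z_1}+(g_2)''_{x,z_2}.$$

*Proof.* Apply (1.4) to all three functions. The sum of the nonnegative numbers $g_i'(x;\xi)-\langle z_i,\xi\rangle$ vanishes exactly when both do. $\square$

## 4. Approximation

In this section $E=\mathscr L^p(S)$ is separable. Take a dense sequence of simple functions, and let $Q_n$ be the conditional expectation for the partition generated by the first $n$ of them. Then $\|Q_n\|\le1$ and $Q_nx\to x$ for every $x$.

Choose $\nu_n$ so large that the corresponding function $r_n$ satisfies $r_n(x)\le(1+\|x\|)/n$, and define $H_n$ by (3.1). By Lemma 3.1,
$$2^{-\nu_n}<H_n(x)\le(4\kappa+1)(1+\|x\|),\qquad\lim_{n\to\infty,\ y\to x}H_n(y)=0. \tag{4.1}$$

The first lemma is a device familiar from renorming theory [5, 8]: a supremum becomes locally finite when its early terms are given a slight advantage.

**Lemma 4.1.** *Let $f:E\to\mathbf R$ and $g_n\in\mathscr P$. Suppose that for every $x$,*
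$$\limsup_{n\to\infty,\ y\to x}g_n(y)\le f(x)<\sup_ng_n(x).$$
*Then $\sup_ng_n\in\mathscr P$.*

*Proof.* Choose $m$ and $a$ with $g_m(x)>a>f(x)$. On some neighborhood of $x$, one has $g_m>a$, and $g_n<a$ for all large $n$. There the supremum is a maximum of finitely many terms. $\square$

**Lemma 4.2.** *Let $f:E\to\mathbf R$ be continuous and convex, and let $\delta>0$ and $c_n>0$. There are functions $f_n\le f$, each a maximum of finitely many affine functions, such that for every $x$,*
$$f(x)\le f_n(x)+\delta\|x-Q_nx\|+c_n\qquad\text{for all large }n. \tag{4.2}$$

*Proof.* Since $E^*$ is separable, the range of $\partial f$ is the union of a sequence of nonempty sets $Z_i$ of diameter at most $\delta$. Put $a_z(y)=\langle z,y\rangle-f^*(z)$, so that $a_z\le f$.

The function $\sup_{z\in Z_i}a_z$ is finite and Lipschitzian, and the set $K_n=nB\cap Q_nE$ is compact. So there is a finite set $Z_{i,n}\subset Z_i$ with
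$$\max_{z\in Z_{i,n}}a_z\ge\sup_{z\in Z_i}a_z-c_n\qquad\text{on }K_n .$$
Let $f_n$ be the maximum of the $a_z$ over $z\in Z_{1,n}\cup\dots\cup Z_{n,n}$.

Given $x$, choose $z\in\partial f(x)$ and $i$ with $z\in Z_i$. For $n\ge\max\{i,\|x\|\}$, some $z'\in Z_{i,n}$ satisfies $a_{z'}(Q_nx)\ge a_z(Q_nx)-c_n$. Hence
$$f_n(x)\ge a_{z'}(x)\ge a_z(x)-c_n+\langle z'-z,\ x-Q_nx\rangle .$$
Since $a_z(x)=f(x)$, this gives (4.2). $\square$

**Theorem 4.3.** *Let $E=\mathscr L^p(S)$ be separable, $1<p<\infty$. Let $f:E\to\mathbf R$ be continuous and convex, and let $\varepsilon>0$.*

(a) *There is $g\in\mathscr P$ with*
$$f(x)\le g(x)\le f(x)+\varepsilon(1+\|x\|),\qquad\forall x\in E.$$

(b) *If $f(x)-\ell(x)\ge a\|x\|$ on $E$ for some affine $\ell$ and some $a>0$, there is $g\in\mathscr P$ with $f\le g\le f+\varepsilon$ on $E$.*

*In both cases $g$ is fully polyhedric, and $g''_{x,z}$ exists and is the indicator of a closed convex cone for all $x\in E$ and $z\in\partial g(x)$.*

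*Proof.* (a) Define $\delta$ by $17\delta(4\kappa+1)=\varepsilon$. Apply Lemma 4.2 with $c_n=\delta2^{-\nu_n}$, and put
$$g_n=f_n+17\delta H_n,\qquad g=\sup_ng_n .$$
By (3.2) and (4.1),
$$17\delta H_n(x)>\delta\|x-Q_nx\|+c_n .$$
Thus (4.2) gives $g_n(x)>f(x)$ for large $n$. On the other hand, $g_n\le f+17\delta H_n$. By (4.1), this gives both the upper bound for $g$ and the remaining hypothesis of Lemma 4.1. Hence $g\in\mathscr P$.

(b) After subtracting an affine function, we may assume that $f(x)\ge a(1+\|x\|)$. Apply (a) to $(1-4^{-n})f$ with $4^{-n}a$ in place of $\varepsilon$. This gives $\tilde g_n\in\mathscr P$ with
$$(1-4^{-n})f\le\tilde g_n\le f .$$
Put $g_n=\tilde g_n+2^{-n}\varepsilon$. Then $g_n\le f+2^{-n}\varepsilon$, and $g_n(x)>f(x)$ once $2^n\varepsilon>f(x)$. By Lemma 4.1, $g=\sup_ng_n$ has the required properties.

The last assertion is Theorem 3.3. $\square$

The following corollaries are invariant under isomorphisms. They apply, for instance, to separable Hilbert spaces, $\ell^p$, $\mathscr L^p[0,1]$, and the Sobolev spaces $W^{k,p}(\mathbf R^n)$, $1<p<\infty$.

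**Corollary 4.4.** *Let $E$ be isomorphic to a separable $\mathscr L^p(S)$, $1<p<\infty$. For every nonempty bounded closed convex set $C\subset E$ and every $\varepsilon>0$, there is a fully polyhedric body $D$ with*
$$C+\tfrac\varepsilon2B\subset D\subset C+\varepsilon B.$$
*If $C=-C$, one can take $D=-D$. These bodies can all be chosen from one family whose nonempty finite intersections are fully polyhedric.*

*Proof.* Transfer $\mathscr P$ to $E$ by a fixed isomorphism. Theorem 4.3(b) gives $g\in\mathscr P$ with
$$d(\cdot,C)\le g\le d(\cdot,C)+\varepsilon/2 .$$
In the symmetric case, replace $g(x)$ by $\max\{g(x),g(-x)\}$. Take $D=\{g\le\varepsilon\}$ and apply Proposition 1.2(b). A finite intersection of sublevel sets of members of $\mathscr P$ is again such a sublevel set. $\square$

**Corollary 4.5.** *Let $E$ be as in Corollary 4.4. For every equivalent norm $|\cdot|$ on $E$ and every $\varepsilon>0$, there is a norm $\gamma$ with $\gamma\le|\cdot|\le(1+\varepsilon)\gamma$ whose unit ball is fully polyhedric. Both $\gamma$ and its dual norm are twice epi-differentiable at every point, relative to every subgradient, and their second-order epi-derivatives are indicators of cones.*

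*Proof.* Apply Corollary 4.4 to the unit ball of $(E,|\cdot|)$, and let $\gamma$ be the gauge of $D$. The assertion about $\gamma$ follows from Proposition 1.2(c) and (a). The dual norm is the support function of the polyhedric set $D$, for which the assertion is [6, Example 2.10]. $\square$

**Example 4.6.** Let $C$ be a nonempty bounded closed convex set in a separable Hilbert space, and let $D$ be given by Corollary 4.4. The projections $u=P_C(x)$ and $v=P_D(x)$ satisfy
$$\langle x-v,u-v\rangle\le0,\qquad\langle x-u,v-u\rangle\le\varepsilon\|x-u\|.$$
Adding these gives
$$\|P_D(x)-P_C(x)\|^2\le\varepsilon\,d(x,C).$$
At the same time, Haraux's formula ([9], [6, Example 4.6]) holds for $P_D$ at every $x$ and in every direction $\xi$:
$$P_D(x+t\xi)=v+tP_{\mathscr T}(\xi)+o(t)\quad(t\downarrow0),\qquad\mathscr T=T_D(v)\cap(x-v)^\perp .$$
Thus an arbitrarily small change of $C$ makes the projection directionally differentiable everywhere, with no curvature term.

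## 5. Other separable spaces

In a general separable space, rounding the slopes of $f$ takes care of every point at which the subdifferential is finite-dimensional.

**Proposition 5.1.** *Let $E$ be separable, let $f:E\to\mathbf R$ be continuous and convex, and let $\varepsilon>0$. There is a continuous convex $g$ with $|g(x)-f(x)|\le\varepsilon\|x\|$ which is fully polyhedric at every $x$ such that $\partial g(x)$ is finite-dimensional. In particular, $g''_{x,Dg(x)}=0$ at every point of Gâteaux differentiability of $g$.*

*Proof.* Take a biorthogonal system $(e_j,e_j^*)$ such that the span $E_0$ of the $e_j$ is dense; see [7]. Choose $\delta_j>0$ with $\sum\delta_j\|e_j^*\|\le\varepsilon$. For $z\in E^*$, choose $\theta_j\in[0,\delta_j)$ so that $\tilde z=z+\sum\theta_je_j^*$ satisfies $\langle\tilde z,e_j\rangle\in\delta_j\mathbf Z$ for all $j$. Put
$$g(x)=\sup\{\langle\tilde z,x\rangle-f^*(z):\ z\in\operatorname{dom}f^*\}.$$
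Then $|g-f|\le\varepsilon\|\cdot\|$, so $g$ is continuous.

Fix $x$ and a ball about $x$ on whose double $g$ is bounded. On this ball, only those affine functions in the supremum matter which come within $1$ of $g$ somewhere in the ball. Their slopes $\tilde z$ form a bounded set. For $\xi'\in E_0$, the numbers $\langle\tilde z,\xi'\rangle$ therefore take finitely many values. Hence $g(x+t\xi')$ is affine in $t$ for small $t\ge0$.

Suppose $\partial g(x)$ is finite-dimensional, and let $\xi$ and $A$ be given. Include in $A$ a basis of the span of $\partial g(x)$. Since $E_0$ is a dense subspace and $A$ has finite rank, $\xi$ is a limit of vectors $\xi'\in E_0$ with $A\xi'=A\xi$. For these vectors $g'(x;\xi')=g'(x;\xi)$, which proves (1.1). The last assertion follows from (1.4). $\square$

By Proposition 1.3(b), every polyhedric body in an infinite-dimensional reflexive space has points with an infinite-dimensional normal cone. Proposition 5.1 says nothing about such points, and in $\mathscr L^p$ they are handled by Theorem 2.2. We do not know whether every separable reflexive space contains a polyhedric body. Nor do we know whether Corollary 4.4 holds in nonseparable Hilbert spaces, where Corollary 2.3 gives only existence.
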